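# Testing Sign Congruence and Other Competing Claims Without a Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider any number of hypotheses about the mean of an (asymptotically) normal estimator, each of which comes with its own level-$\alpha$ test. Sign congruence is the simplest example: it can fail in two ways, and each has an obvious one-sided test. I show that such tests can always be merged at level $\alpha$, using a correction that does not depend on their number, form, or dependence. Once the statistics are put on a common scale, the leading hypothesis may be rejected whenever the two smallest p-values differ by more than $1-\alpha$. On the range of values that arises in sign and ranking problems, this rule cannot be enlarged. A companion theorem makes any test valid conditionally on any selection event, so that a Bonferroni correction need only count the $k$ leading hypotheses. Both theorems are sharp inequalities of isoperimetric type. As an application, the sum of the two largest one-sided p-values tests the sign of a product of any number of parameters, whatever the correlation of their estimators.

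## 1. Introduction

Empirical conclusions are often picked from a list of competing claims after the data are seen. A researcher reports that two effects are both positive, but would also have reported that both are negative. She reports which treatment is best, or which subgroup is the exception to a general pattern. Each claim is usually easy to test in isolation. The difficulty is that many of them can be false at once, so their error probabilities add up.

Miller, Molinari, and Stoye (2024, MMS henceforth) study the smallest such problem, with null hypothesis $\mu_1\mu_2\ge0$. Their test, due to Russek-Cohen and Simon (1993), uses the one-sided critical value if the estimators' correlation $\rho$ is nonnegative. Otherwise the critical value must be calibrated. As $\rho\to-1$, it rises to the Bonferroni value used by Brinch, Mogstad, and Wiswall (2017, BMW henceforth). This raises a general question: what does it cost to let the data choose the claim?

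This paper gives an answer for arbitrary tests in a Gaussian model. Let $p_{(1)}\le p_{(2)}$ be the two smallest p-values, computed on a scale defined below. The main result is that the rule

$$\text{reject the leading hypothesis if}\quad p_{(1)}+\bigl(1-p_{(2)}\bigr)<\alpha \tag{1.1}$$

rejects a true hypothesis with probability at most $\alpha$. Only the runner-up matters, however many tests there are. If the data clearly contradict the runner-up claim, the choice is essentially free. A second theorem covers claims that need not exclude each other.

Several special cases and close relatives are known.

- For a single normal estimator and an interval null, (1.1) is the classical unbiased test (Hodges and Lehmann, 1954). The same critical value appears in Imbens and Manski (2004), whose assumptions are examined by Stoye (2009), and in the scalar classification tests of Eggers and Li (2026).
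- Gutmann and Maymin (1987), Hung and Fithian (2019), and Sood (2025) show that verifying the largest of many means requires only a two-sided test.
- For independent p-values, the ratio $p_{(1)}/p_{(2)}$ is valid (see Sood, 2024).
- Lee, Sun, Sun, and Taylor (2016) condition on selection by means of truncated normal distributions. Cox and Shi (2023) use related arguments to adapt to slack moment inequalities without tuning.
- Kim (2026) tests sign congruence among $K$ parameters, using an estimated correlation matrix and simulated critical values.

These results rely on particular statistics or particular dependence structures. To my knowledge, the theorems below are the first sharp ones that require neither. Their proofs use the Gaussian isoperimetric inequality and the localization method of Payne and Weinberger (1960) and Lovász and Simonovits (1993).

Section 2 states the main result and Section 3 shows that it is sharp. Section 4 treats general selection events. Section 5 returns to signs. All proofs are in the Appendix.

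## 2. Recommended Testing Procedure

### 2.1 The Testing Problem

Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Except in Section 2.3, the data are exactly normal.

**Assumption 1.** We observe $X=\mu+\Sigma^{1/2}Z$, where $Z\sim\mathcal N(0,I_d)$ and $\Sigma$ may be singular.

**Definition 2.1.** A statistic is *standardized* if it is a 1-Lipschitz function of $Z$.

Every t-statistic $t_i=X_i/\sigma_i$ is standardized, whatever the correlations. The property is preserved by sign changes, added constants, averages, minima, maxima, and order statistics. A standardized statistic need not be anywhere near normally distributed.

There are $J\ge2$ null hypotheses $H_1,\dots,H_J$ about $\mu$. Rejecting $H_j$ amounts to making claim $j$.

**Assumption 2.** Each $H_j$ comes with a standardized statistic $T_j$ such that $\Pr(T_j>z_\alpha)\le\alpha$ whenever $H_j$ is true.

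If $\Sigma$ is known and nonsingular, Assumption 2 does not restrict the tests. Take any level-$\alpha$ test with nonempty open rejection region $R_j$. Using Mahalanobis distance, set

$$T_j=z_\alpha+\operatorname{dist}(X,R_j^c)-\operatorname{dist}(X,R_j). \tag{2.1}$$

This statistic is standardized, and $T_j>z_\alpha$ exactly on $R_j$.

Mutual exclusivity of the claims does not by itself solve the problem. The partitioning principle (Finner and Strassburger, 2002) removes the need for a correction if the *null* hypotheses are disjoint, whereas here it is the alternatives that are. In the MMS problem with $\mu=0$ and $\rho=-1$, running both one-sided tests gives error probability $2\alpha$.

### 2.2 A Simple Test

Let $p_j=\bar\Phi(T_j)$ and let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the ordered statistics.

**Definition 2.2 (Recommended Test).** Reject $H_j$ if

$$\bar\Phi(T_j)+\Phi\Bigl(\max_{i\ne j}T_i\Bigr)<\alpha. \tag{2.2}$$

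This is rule (1.1). It rejects at most one hypothesis.

**Theorem 2.1.** *Let $\alpha\in(0,1/2]$ and suppose Assumptions 1 and 2 hold. Then the recommended test rejects a true hypothesis with probability at most $\alpha$.*

At the 5% level, the leading statistic must exceed the following values, irrespective of $J$ and $d$.

| Runner-up $T_{(2)}$ | $-1.96$ | $-2.5$ | $-3$ | $-4$ |
|---|---|---|---|---|
| Critical value for $T_{(1)}$ | 1.960 | 1.708 | 1.658 | 1.645 |

With statistics (2.1), the theorem is a statement about sets. Take any open sets, each of Gaussian measure at most $\alpha$. Keep a point of one of them if its depth $a$ in that set and its distance $b$ from the others satisfy

$$\bar\Phi(z_\alpha+a)+\bar\Phi(b-z_\alpha)<\alpha .$$

Then all retained points together have measure at most $\alpha$. For $\alpha=.05$ and $b\ge5$, the margin removed is about $0.004$ standard errors or less.

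For intuition, suppose that one rejection region is the half-line $(z_\alpha,\infty)$ and that all others lie at least $b$ to its left. Their total probability is then at most $\bar\Phi(b-z_\alpha)$, which is about the probability of the margin removed from the half-line. The proof shows that no other shape, number, or arrangement of regions is worse than two half-lines.

Validity of the individual p-values would not suffice. Partition the sample space into $1/\alpha$ equally likely events. Let $p_j$ be uniform on $(0,\alpha)$ on event $j$ and equal to one elsewhere. Each $p_j$ is valid, yet (1.1) always rejects.

### 2.3 Feasible Test

The next result concerns arbitrary sequences of data generating processes, so it delivers uniform validity. Both the number of hypotheses and the dimension may grow with sample size $n$.

**Proposition 2.1.** *Suppose that p-values $\hat p_{jn}$ can be coupled with standardized statistics $T_{jn}$ so that $\max_j|\hat p_{jn}-\bar\Phi(T_{jn})|\to0$ in probability. Suppose also that $\Pr(T_{jn}>0)\le1/2$ whenever $H_{jn}$ is true. Then for $\alpha<1/2$, the error probability of (1.1) applied to the $\hat p_{jn}$ has limit superior at most $\alpha$.*

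Consider minima and maxima of a fixed number of signed t-statistics, and assume uniform asymptotic normality and uniformly consistent standard errors. Skorokhod's representation then provides the coupling along any subsequence on which the correlation matrix converges. This suffices for uniform validity. The correlations need not be estimated.

## 3. Can the Test Be Improved?

For known $\rho=0$, MMS enlarge their rejection region by adding small squares near the origin, and they invoke monotonicity to rule out such tests. No comparable enlargement is available here.

Consider rules that reject the leading hypothesis if $(T_{(1)},T_{(2)})$ falls in a Borel set $\mathcal R$. Call such a rule *valid* if it has the guarantee of Theorem 2.1. Call it *monotonic* if raising the first argument or lowering the second never leads out of $\mathcal R$. Let

$$\mathcal W=\{(a,b):a\ge b,\ a+b\le0\}.$$

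The statistics always lie in $\mathcal W$ when the claims are distinct sign patterns or distinct winners, as in Sections 5.1 and 5.3.

**Proposition 3.1.** *Fix $J\ge2$ and $\alpha\in(0,1/2]$.*

*(i) If $\mathcal R$ is valid and monotonic, then $\bar\Phi(a)+\Phi(b)\le\alpha$ for all $(a,b)\in\mathcal R\cap\mathcal W$.*

*(ii) If $\mathcal R$ is valid and contains the recommended rejection region, then the two coincide almost everywhere on $\mathcal W$.*

Thus, on $\mathcal W$ and up to its boundary, the recommended rule is the largest monotonic one. Dropping monotonicity does not allow one to add anything to it. The comparison is among rules that are valid for all standardized statistics. A test tailored to a known covariance matrix can do better.

## 4. More General Selection Events

Rule (1.1) rejects only if the data contradict the runner-up claim. This is natural for competing claims but restrictive otherwise. The next theorem removes the restriction and also conditions on selection.

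Describe a selection event as $\{D>0\}$, where $D$ is standardized. Every open event has this form: let $D$ be the distance to its complement.

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and let $T$ and $D$ be standardized, with $\Pr(T>z_\alpha)\le\alpha$. Then*

$$\Pr\left(\frac{\bar\Phi(T)}{\bar\Phi(T-D)}<\alpha\right)\le\alpha\Pr(D>0). \tag{4.1}$$

The event on the left implies $D>0$, so the adjusted test has level $\alpha$ conditionally on selection. For linear $T$, the ratio is a conservative version of the truncated normal p-value of Lee et al. (2016). The theorem shows that it works for any test and any event, even though no normal pivot is available.

The adjustment is sharp. Suppose that a rule is monotonic in $(T,D)$ and rejects at $(a,b)$ with $b>0$. Taking $T=Z_1$ and $D=Z_1-a+b$ shows that conditional validity requires $\bar\Phi(a)\le\alpha\bar\Phi(a-b)$.

**Corollary 4.1.** *Fix $k<J$ and suppose Assumption 2 holds at level $\alpha/k$. Reject every $H_j$ for which*

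$$k\,\bar\Phi(T_j)<\alpha\,\bar\Phi\left(\frac{T_j+T_{(k+1)}}2\right). \tag{4.2}$$

*Then the expected number of false rejections is at most $\alpha$.*

The Bonferroni factor is $k$ rather than $J$. The other hypotheses enter only through the largest of their statistics.

## 5. Applications

Throughout this section, $t_i=X_i/\sigma_i$ for $i=1,\dots,K$, the correlation matrix is unknown and unrestricted, and $\alpha\le1/2$.

### 5.1 The Sign of a Product

A direct generalization of the MMS hypothesis is

$$H_0:\ \mu_1\mu_2\cdots\mu_K\ge0,$$

which arises when signing an indirect effect along a chain of mediators. The alternative consists of $2^{K-1}$ orthants. Let $m_1\le m_2$ be the two smallest of $|t_1|,\dots,|t_K|$.

**Proposition 5.1.** *For every $K\ge2$ and every correlation matrix, the test that rejects $H_0$ if*

$$t_1t_2\cdots t_K<0\quad\text{and}\quad\bar\Phi(m_1)+\bar\Phi(m_2)<\alpha \tag{5.1}$$

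*has size exactly $\alpha$.*

For $K=2$, one adds the two one-sided p-values where BMW double the larger one. This is a uniform improvement and uses no additional information. The example behind Proposition 3.1 is the case $\rho=-1$ of this problem, so (5.1) cannot be enlarged without some knowledge of $\rho$.

If $\rho\ge0$ is known, the MMS test remains more powerful. Under strong negative correlation neither test dominates. At $\rho=-.95$, their 5% critical value is $1.818$, and the one implied by (5.1) is smaller as soon as $m_2>2.16$.

To illustrate, MMS report pairs of two-sided p-values $(0.004,0.030)$ and $(0.001,0.025)$ for two mediation analyses in Dippel, Gold, Heblich, and Pinto (2022). Averaging each pair gives the last row below.

| Method | Specification 1 | Specification 2 |
|---|---|---|
| BMW, no correlation needed | 0.030 | 0.025 |
| MMS, after bootstrapping the correlation | 0.015 | 0.013 |
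| Test (5.1), no correlation needed | 0.017 | 0.013 |

### 5.2 Sign Congruence Among Many Parameters

Order the statistics as $t_{1:K}\le\dots\le t_{K:K}$. Applying Theorem 2.1 and Corollary 4.1 to $T_i=-t_i$ shows that each of

$$\Phi(t_{1:K})+\bar\Phi(t_{2:K})\qquad\text{and}\qquad\frac{k\,\Phi(t_{1:K})}{\Phi\bigl((t_{1:K}+t_{k+1:K})/2\bigr)}$$

is a valid p-value for the hypothesis that all $\mu_i\ge0$. The formula and $k$ must be chosen in advance. Sign congruence is rejected if this test and any level-$\alpha$ test of the opposite hypothesis both reject.

The gain is largest when exceptions are few. Suppose that one of 100 statistics equals $-2$ and all others are at least $3$. The first p-value is then below $0.025$, whereas Bonferroni correction gives no evidence of a negative effect.

### 5.3 Majorities and Rankings

Let $r>K/2$ and consider the two claims that at least $r$ parameters are positive and that at least $r$ are negative. Put $k=K-r+1$, and let $S_+$ and $S_-$ be the $r$th largest components of $t$ and $-t$. Each claim can be tested by comparing its statistic with $z_{\alpha/k}$ (Benjamini and Heller, 2008). If the data choose the direction, the usual correction replaces this with $z_{\alpha/(2k)}$.

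**Proposition 5.2.** *The statistics $T_\pm=S_\pm-z_{\alpha/k}+z_\alpha$ satisfy Assumption 2. The recommended test makes a claim whenever the corresponding $S_\pm$ exceeds $z_{\alpha/(2k)}$.*

Finally, let claim $j$ be that $\mu_j$ is the unique largest mean, and take

$$T_j=\min_{i\ne j}\frac{X_j-X_i}{\operatorname{sd}(X_j-X_i)}.$$

Then $T_{(2)}\le-T_{(1)}$, so (2.2) rejects whenever $T_{(1)}>z_{\alpha/2}$. This recovers the unconditional guarantee for Gaussian rank verification in Gutmann and Maymin (1987) and Sood (2025).

## 6. Conclusion

In a Gaussian model, the cost of choosing among competing claims can be read off the runner-up statistic. It depends neither on the number of claims nor on how each is tested. Tests of sign congruence, the Imbens–Manski critical value, and rank verification are thereby connected by one sharp inequality. Theorem 2.1 improves on the case $k=1$ of Corollary 4.1 on $\mathcal W$ by giving up conditional validity. I do not know the corresponding sharp unconditional rule for $k\ge2$.

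## Appendix: Proofs

Write $z=z_\alpha$ and $\bar z=z_{\alpha/2}$. Let $\gamma$ denote standard Gaussian measure, $\gamma_C$ its conditional version given a set $C$, and $N$ a standard normal scalar. Statistics are viewed as functions of $Z$. Four facts are used repeatedly.

**(F1)** The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975b) states that if $\gamma(S)\ge\Phi(b)$, then the $\delta$-enlargement of $S$ has measure at least $\Phi(b+\delta)$. Hence, for standardized $T$ and $\delta\ge0$,

$$\Pr(T\ge a)\ge\Phi(b)\implies\Pr(T\ge a-\delta)\ge\Phi(b+\delta).$$

The same holds with strict inequalities inside both probabilities.

**(F2)** For $\delta>0$, the ratio $\bar\Phi(t)/\bar\Phi(t-\delta)$ decreases strictly from $1$ to $0$ in $t$. This is because the normal hazard rate increases from $0$ to $\infty$.

**(F3)** Let $g$ be bounded, nonpositive to the left of some $y_0$, and nonnegative to its right, with $Eg(N)=0$. Then for $s\ge0$,

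$$Eg(N+s)=e^{-s^2/2}E\bigl[g(N)(e^{sN}-e^{sy_0})\bigr]\ge0 .$$

**(F4)** If $T$ is standardized and $\Pr(T>z)\le\alpha$, then $\Pr(T>z+\eta)<\alpha$ for all $\eta>0$. Indeed, if $T$ ever exceeds $z+\eta$, then $\{z<T<z+\eta\}$ is open and nonempty.

The first lemma is a version of standard localization. I include its proof for completeness.

**Lemma A.1.** *Let $C\subset\mathbb R^d$ be a closed ball, $S$ a Borel set with $\gamma_C(S)=q$, and $f$ a bounded upper semicontinuous function. There is a 1-Lipschitz map $\tau:\mathbb R\to\mathbb R^d$ such that $Y=\tau(N)$ satisfies:*

*(i) $Ef(Y)\ge\int f\,d\gamma_C$;*

*(ii) $\Pr(Y\in O)\le q$ for open $O\subset S$, and $\Pr(Y\in O)\le1-q$ for open $O\subset S^c$.*

*Proof.* If $d=1$, put $\nu=\gamma_C$ and go to the last paragraph. Otherwise, enumerate all $(i,j,a,b)$ with $i<j$ and $a,b$ rational. Starting from $C_0=C$, construct nested compact convex sets of positive volume with $\gamma_{C_m}(S)=q$, as follows.

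Given $C_m$ and the next tuple, consider the half-spaces

$$G_\theta=\{x:(x_i-a)\cos\theta+(x_j-b)\sin\theta\ge0\}.$$

The integral $\int_{C_m\cap G_\theta}(1_S-q)\,d\gamma$ is continuous in $\theta$, and its values at $0$ and $\pi$ sum to zero. It therefore vanishes for some $\theta$. Cut $C_m$ along the corresponding hyperplane. Every piece of positive volume gives $S$ conditional probability $q$. On one such piece, the conditional mean of $f$ is at least that on $C_m$. Call this piece $C_{m+1}$.

The set $C_\infty=\bigcap_m C_m$ is a segment or a point. Otherwise its projection on some pair of coordinates would have a rational point $(a,b)$ in its interior, which the cut through that point rules out.

Along a subsequence, the uniform distributions on $C_m$ converge weakly to a distribution $\lambda$ on $C_\infty$. Weak limits of log-concave measures are log-concave, and a log-concave measure on a line is a point mass or has a log-concave density (Borell, 1974, 1975a). Along the same subsequence, $\gamma_{C_m}$ converges weakly to $\nu\propto e^{-|x|^2/2}\lambda$. By the portmanteau theorem, $Y\sim\nu$ satisfies (i) and (ii).

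If $\nu$ is a point mass, take $\tau$ constant. Otherwise, parametrize its line by arc length from the point nearest the origin. Then $\nu$ has density equal to the standard normal density times a log-concave function. Every such distribution is the image of $\mathcal N(0,1)$ under a 1-Lipschitz map (Caffarelli, 2000, Theorem 11). ∎

**Lemma A.2.** *Let $\alpha\le1/2$. Let $L\le U$ be standardized, with $\Pr(L>z)\le\alpha$ and $\Pr(U<-z)\le\alpha$. Then*

$$\Pr\bigl(\bar\Phi(L)+\bar\Phi(U)<\alpha\bigr)+\Pr\bigl(\Phi(L)+\Phi(U)<\alpha\bigr)\le\alpha .$$

*Proof.* Define the closed sets

$$A=\{\bar\Phi(L)+\bar\Phi(U)\le\alpha\},\qquad B=\{\Phi(L)+\Phi(U)\le\alpha\}.$$

Then $A\subset\{L>z\}$ and $B\subset\{U<-z\}$, so they are disjoint.

For $h\ge0$, let $\kappa(h)$ solve $\bar\Phi(\kappa-h)+\bar\Phi(\kappa+h)=\alpha$. This is the $1-\alpha$ quantile of $|N+h|$, so it increases continuously from $\bar z$ to $\infty$. The difference $c(h)=\kappa(h)-h$ solves $\bar\Phi(c)+\bar\Phi(c+2h)=\alpha$, so it is decreasing and exceeds $z$.

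Steps 1–3 show that $\gamma(A)+\gamma(B)\le\alpha$ when $d=1$. Step 4 reduces the lemma to that case.

*Step 1: strips.* Call a bounded component of $\mathbb R\setminus(A\cup B)$ a *bridge* if one endpoint is in $A$ and the other is in $B$. Take a point $y$ in a bridge of length $w$, at distances $\delta_A$ and $\delta_B$ from these endpoints. Write $L(y)=m-h$ and $U(y)=m+h$.

By the Lipschitz property, $\bar\Phi(L(y)+\delta_A)+\bar\Phi(U(y)+\delta_A)\le\alpha$. Hence $m+\delta_A\ge\kappa(h)$. Likewise, $-m+\delta_B\ge\kappa(h)$. Adding these gives $w\ge2\kappa(h)\ge2\bar z$.

Define $h^*\ge h$ by $2\kappa(h^*)=w$ and put $c^*=c(h^*)$. Both depend only on the bridge. Then

$$L(y)\ge c(h)-\delta_A\ge c^*-\delta_A,\qquad U(y)\le-c^*+\delta_B .$$

Call the open subinterval of length $c^*-z\le w/2$ at either end of the bridge a *strip*. The strip next to $A$ lies in $\{L>z\}\setminus A$. The strip next to $B$ lies in $\{U<-z\}\setminus B$.

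*Step 2: the inner strip outweighs the outer tail.* If some bridge has its midpoint in $[-h^*,h^*]$, then that bridge has probability at least $1-\alpha$, and the claim follows. Assume that there is no such bridge.

Consider a bridge $(x-w,x)$ with negative midpoint, so that $x<c^*$. The function

$$g=1_{(z,c^*)}-1_{(-\infty,\,c^*-w)}$$

satisfies $Eg(N)=\alpha-\bar\Phi(c^*)-\bar\Phi(c^*+2h^*)=0$. Applying (F3) with $s=c^*-x$ gives

$$\gamma\bigl((x-(c^*-z),\,x)\bigr)\ge\Phi(x-w).$$

That is, the right strip has at least the probability of everything to the left of the bridge. By reflection, the left strip of a bridge with positive midpoint has at least the probability of everything to its right.

*Step 3: conclusion for $d=1$.* Bridges are disjoint and have length at least $2\bar z>0$. Take the rightmost bridge with negative midpoint and the leftmost with positive midpoint. Let $I$ be the closed interval between them, unbounded on any side where there is no such bridge.

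The interval $I$ contains no bridge, so it cannot meet both $A$ and $B$. Suppose it misses $B$. Then its finite endpoints belong to $A$, and $B$ lies in the outer tails of the chosen bridges. Their inner strips are disjoint subsets of $\{L>z\}\setminus A$. By Step 2, they have total probability at least $\gamma(B)$. Thus

$$\gamma(A)+\gamma(B)\le\gamma(L>z)\le\alpha .$$

If $I$ misses $A$, argue in the same way with $\{U<-z\}$.

*Step 4: general $d$.* Suppose the lemma fails. Replace $(L,U)$ by $(L-\eta,U+\eta)$ and redefine $A$ and $B$ accordingly. For small $\eta>0$, Fatou's lemma gives $\gamma(A\cup B)>\alpha$, and by (F4) both hypotheses hold strictly. Hence, for a large ball $C$,

$$\gamma_C(A\cup B)>\alpha,\qquad\gamma_C(L>z)\le\alpha,\qquad\gamma_C(U<-z)\le\alpha .$$

Localization preserves only one constraint, so the last two must be combined. Consider the sets

$$\{t\in[-z,z]:\gamma_C(L>t)\le\bar\Phi(t)\},\qquad\{t\in[-z,z]:\gamma_C(U<t)\le\Phi(t)\}.$$

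They are closed, because both probabilities are lower semicontinuous in $t$. The first contains $z$ and the second contains $-z$. They cover $[-z,z]$, because $\{L>t\}$ and $\{U<t\}$ are disjoint. By connectedness, they have a common point $t$.

Since $\gamma_C$ is atomless, there is a Borel set $S$ with $\{L>t\}\subset S\subset\{U\ge t\}$ and $\gamma_C(S)=\bar\Phi(t)$. Lemma A.1 with $f=1_{A\cup B}$ gives $Y=\tau(N)$ such that

$$\Pr(Y\in A\cup B)>\alpha,\qquad\Pr(L(Y)\le t)\ge\Phi(t),\qquad\Pr(U(Y)\ge t)\ge\Phi(-t).$$

The functions $L\circ\tau\le U\circ\tau$ are 1-Lipschitz on $\mathbb R$. Apply (F1) to $-L\circ\tau$ with $\delta=z-t$ and to $U\circ\tau$ with $\delta=z+t$. This shows that they satisfy the lemma's hypotheses, contradicting Step 3. ∎

### A.1 Proof of Theorem 2.1

Dropping false hypotheses only enlarges the events (2.2) for the true ones. If just one hypothesis is true, its rejection implies $T_j>z$. It therefore suffices to treat $J\ge2$ hypotheses that are all true.

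Let $V_j=\max_{i\ne j}T_i$ and $M_j=(T_j-V_j)/2$. Both are standardized. Let $A_j$ be the event (2.2), that is,

$$A_j=\{\bar\Phi(T_j)+\bar\Phi(-V_j)<\alpha\}.$$

On $A_j$, we have $M_j>\kappa(|T_j+V_j|/2)\ge\bar z$.

*Case 1: $\Pr(A_j)\le\alpha/2$ for all $j$.* If $\Pr(A_j)>0$, write it as $\bar\Phi(b)$ with $b\ge\bar z$. By (F1) and then (F2),

$$\Pr(M_j>0)\ge\bar\Phi(b-\bar z)\ge\frac{\bar\Phi(0)}{\bar\Phi(\bar z)}\,\bar\Phi(b)=\frac{\Pr(A_j)}{\alpha}.$$

The events $\{M_j>0\}$ are disjoint, so $\sum_j\Pr(A_j)\le\alpha$.

*Case 2: $\Pr(A_1)>\alpha/2$, after relabeling.* Put $L=\min(T_1,-V_1)$ and $U=\max(T_1,-V_1)$. Then $\Pr(L>z)\le\alpha$ by Assumption 2. Since $U\ge M_1$, we have $\Pr(U>\bar z)>\Phi(-\bar z)$. By (F1) with $\delta=\bar z+z$, it follows that $\Pr(U>-z)\ge1-\alpha$. Thus Lemma A.2 applies.

The first event in that lemma is $A_1$. The second contains every other $A_j$, because $V_1\ge T_j$ and $T_1\le V_j$ imply

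$$\Phi(L)+\Phi(U)=\bar\Phi(V_1)+\Phi(T_1)\le\bar\Phi(T_j)+\Phi(V_j).$$

Hence $\Pr(\bigcup_jA_j)\le\alpha$. ∎

### A.2 Proof of Proposition 2.1

By (F1), the $T_{jn}$ satisfy Assumption 2 at every level up to $1/2$. Fix a small $\eta>0$. With probability approaching one, all coupling errors are below $\eta$. On that event, a false rejection based on the $\hat p_{jn}$ at level $\alpha$ implies one based on the $T_{jn}$ at level $\alpha+2\eta$. Apply Theorem 2.1 and let $\eta\to0$. ∎

### A.3 Proof of Proposition 3.1

For $\Delta\ge0$, let $T_1=N$, $T_2=-N-\Delta$, and $T_j=\min(T_1,T_2)$ for $j>2$. These satisfy Assumption 2 with all hypotheses true.

(i) Given $(a,b)\in\mathcal R\cap\mathcal W$, take $\Delta=-a-b$. By monotonicity, the rule rejects if $N>a$ or $N<b$. This event has probability $\bar\Phi(a)+\Phi(b)$.

(ii) The recommended test rejects if $N>c$ or $N<-c-\Delta$, where $\bar\Phi(c)+\bar\Phi(c+\Delta)=\alpha$. Its error probability is therefore exactly $\alpha$ for every $\Delta$. The pair $(T_{(1)},T_{(2)})$ has a positive density on the half-line $\{a\ge b,\ a+b=-\Delta\}$. A valid enlargement must thus be null on each such half-line, and Fubini's theorem completes the proof. ∎

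### A.4 Proof of Theorem 4.1

Let $A=\{\bar\Phi(T)\le\alpha\bar\Phi(T-D)\}$. This set is closed and contained in $\{T>z\}\cap\{D>0\}$.

*The case $d=1$.* It suffices to show that $\gamma(A\cap I)\le\alpha\gamma(I)$ for every component $I=(y_-,y_+)$ of $\{D>0\}$ that meets $A$.

Suppose $y_-$ is finite. Let $x=\min(A\cap I)$ and $\delta=x-y_->0$. By (F2), there is a unique $c$ with $\bar\Phi(c)=\alpha\bar\Phi(c-\delta)$, and it satisfies $c>z$. Since $D(y_-)=0$, we have $D(x)\le\delta$. Therefore $\bar\Phi(T(x))\le\alpha\bar\Phi(T(x)-\delta)$, which means that $T(x)\ge c$.

If $x\ge c$, then (F2) gives $\bar\Phi(x)\le\alpha\bar\Phi(y_-)$. The claim follows, because

$$\gamma(A\cap I)\le\bar\Phi(x)-\bar\Phi(y_+)\le\alpha\gamma(I).$$

If $x<c$, consider the strip $(x-(c-z),x)$. It lies in $\{T>z\}$ and to the left of $A\cap I$. The function

$$g=1_{(z,c)}-\alpha1_{(-\infty,\,c-\delta)}$$

is nonpositive to the left of $z$ and nonnegative to its right. Moreover, $Eg(N)=\alpha-\bar\Phi(c)-\alpha\Phi(c-\delta)=0$. By (F3) with $s=c-x$, the strip has probability at least $\alpha\Phi(y_-)$.

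If $y_+$ is finite, the reflected argument either proves the claim directly or gives a second strip in $\{T>z\}$. That strip lies to the right of $A\cap I$ and has probability at least $\alpha\bar\Phi(y_+)$. An infinite endpoint requires no strip. In all remaining cases, therefore,

$$\gamma(A\cap I)\le\gamma(T>z)-\alpha\Phi(y_-)-\alpha\bar\Phi(y_+)\le\alpha\gamma(I).$$

*General $d$.* Suppose (4.1) fails. Replace $T$ by $T-\eta$, redefine $A$, and let $f=1_A-\alpha1_{\{D>0\}}$, which is upper semicontinuous. By Fatou's lemma and (F4), a small $\eta$ and a large ball $C$ give

$$\int f\,d\gamma_C>0,\qquad\gamma_C(T>z)\le\alpha .$$

Apply Lemma A.1 with $S=\{T>z\}$. The resulting functions $T\circ\tau$ and $D\circ\tau$ contradict the case $d=1$. ∎

### A.5 Proof of Corollary 4.1

The statistic $D_j=(T_j-T_{(k+1)})/2$ is standardized. By Theorem 4.1 at level $\alpha/k$, a true $H_j$ is rejected with probability at most $(\alpha/k)\Pr(D_j>0)$. At most $k$ of the $D_j$ are positive at any point, so these bounds sum to at most $\alpha$. ∎

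### A.6 Proof of Proposition 5.1

For each $s\in\{-1,1\}^K$ with $\prod_is_i=-1$, let $T_s=\min_is_it_i$. Under $H_0$, each such $s$ has a coordinate with $s_i\mu_i\le0$. Hence $\Pr(T_s>z)\le\alpha$.

If $\prod_it_i<0$, the largest $T_s$ equals $m_1$ and is attained at the observed sign pattern. Every other admissible $s$ differs from that pattern in at least two coordinates, so the second largest equals $-m_2$. Thus (5.1) implies (2.2), and Theorem 2.1 bounds the size by $\alpha$.

If $\mu_1=0$ and all other means tend to $+\infty$, the rejection probability converges to $\Pr(t_1<-z)=\alpha$. ∎

### A.7 Proof of Proposition 5.2

By symmetry, consider the positive claim. Put $q=z_{\alpha/k}$ and $q'=z_{\alpha/(2k)}$.

If the claim is false, some $k$ of the means are nonpositive. The event $S_+>q$ requires one of the corresponding statistics to exceed $q$, so it has probability at most $\alpha$. This verifies Assumption 2.

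Now suppose $S_+>q'$. Since $0\le z\le q$, the interval $(z,z+q'-q)$ has at least the probability of $(q,q')$, which is $\alpha/(2k)$. Hence $\bar\Phi(T_+)<\alpha-\alpha/(2k)$. Since $k\le r$, we also have $T_-\le S_-\le-S_+<-q'$. Hence $\Phi(T_-)<\alpha/(2k)$. Adding the two bounds gives (2.2). ∎
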